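\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{Selection counts in stagewise empirical risk minimization:\\ what they estimate and how they are distributed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of times that a stagewise algorithm selects an explanatory variable is often read as the importance of that variable.
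Matsuno and Naito (2026) observed that such counts can recover variables discarded by the LASSO, and asked for a theory that includes their distribution.
We give such a theory for least squares in additive models, using their data-dependent kernel dictionary with trimmed residuals and a refitted intercept.
The selection frequency of a variable, multiplied by the trimming level, estimates the mean absolute effect missed by the parametric start.
For sparse models with Lipschitz components, the error is $n^{-1/3}$ up to logarithms, simultaneously over all variables and all iterations after the $n$-th.
This rate is minimax up to logarithms.
The variables may be strongly dependent, and neither early stopping nor an irrepresentable condition is required.
High dimensionality is essential: unless the trimming level is finely tuned, the rate is attained if and only if there are at least about $n^{1/3}$ variables.
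Finally, for uniform designs with normal errors, we prove that the counts of the irrelevant variables follow an exponential limit law.
\end{abstract}

\section{Introduction}
Many regression methods build an estimator by repeatedly choosing a simple function of one explanatory variable.
It is natural to interpret the result by counting how often each variable was chosen.
Such counts are used in componentwise boosting and in tree ensembles, see Bleich et al.\ (2014) and Werner and Ruckdeschel (2019).
Unlike a regression coefficient, however, a count is defined by the history of an algorithm, and it is not evident that it estimates anything.

We study this question for the semiparametric method of Matsuno and Naito (2026).
Their method starts from a parametric fit and adjusts it with a convex combination of functions (words), selected one at a time from a set (dictionary).
Each univariate word is a kernel centered at an observation and multiplied by a residual.
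In their simulations the LASSO discards a variable that enters the regression function as $x_1^2$, and in most settings the adjustment then selects this variable much more often than the irrelevant ones.
They suggest that the counts measure the importance of discarded variables.
Their concluding section leaves open both the justification of this use and the distribution of the statistics involved.

A bound on the risk does not settle the matter.
The weights of a convex combination add up to one, so any weight not needed for the signal has to be placed elsewhere.
Nearby kernels of opposite signs almost cancel, so a variable can carry a large weight while its fitted component is almost zero.
When the variables are dependent, an irrelevant one can also stand in for relevant ones.
We therefore have to determine where the surplus weight goes.

Let $\C_s(I)$ be the count of the $s$-th of $d$ variables after $I$ iterations, and let $R$ be the level at which residuals are trimmed.
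Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item If $f_s$ is the $s$-th additive component and $\theta_s$ is its coefficient in the linear start, then
\[
\frac{R\,\C_s(I)}{I}\approx\min_{c\in\mathbb R}\E\,|f_s(X_s)-\theta_sX_s-c|
\]
for all $s$ and all $I\ge n$, with error $n^{-1/3}$ up to logarithms in sparse problems (Theorem \ref{thm:main}).
Thresholding the counts therefore recovers the relevant variables that the start has discarded (Corollary \ref{cor:sel}).
\item No estimator of this quantity is more accurate by more than logarithmic factors.
The counts need $d\gtrsim n^{1/3}$ to reach this accuracy, because the irrelevant variables have to share the surplus (Theorem \ref{thm:lower}).
\item For uniform designs with normal errors and $d\ge n$ of polynomial size, the surplus is spread over a number of variables of order $n^{2/3}\sqrt{\ln n}$, and their counts are asymptotically exponential (Theorem \ref{thm:law}).
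\end{enumerate}

We next describe earlier work.
The algorithm belongs to the family of relaxed greedy algorithms, see Jones (1992) and Barron et al.\ (2008).
Klemel\"a (2007), Naito and Eguchi (2013), Yoshida and Naito (2019) and Matsuno and Naito (2026) bound the risk of the fitted function.
For boosting, B\"uhlmann and Hothorn (2007) raised the question of selection consistency, and Werner and Ruckdeschel (2019) take convergence of selection frequencies as an assumption.
Consistent selection in additive models is known for procedures designed for that purpose, see Huang et al.\ (2010) and Wahl (2014).
We know of no earlier result that identifies the population target, the rate or the limit law of the counts of this algorithm.

Our proof compares the iterates with the least squares fit to pure noise.
The closest idea is the noise collector of Moscoso et al.\ (2020), who append random columns to an incoherent linear system and use the rotation invariance of the dual solution for pure noise.
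The spreading of noise over many coordinates also appears in work on interpolation, see Wang et al.\ (2022).
Here the variables that absorb the noise are the observed ones, and there is neither incoherence nor rotation invariance.
We use instead that projection onto a symmetric convex set is odd and Lipschitz.
Combining the Lipschitz property with Gaussian concentration is a familiar device, see Bellec and Tsybakov (2017).
Oddness removes the mean, and this yields a bound for each variable separately.

Sections \ref{sec:model} and \ref{sec:esti} introduce the target and the algorithm.
Section \ref{sec:theo} treats accuracy and variable selection, Section \ref{sec:law} treats the limit law, and Section \ref{sec:concl} discusses the scope of the results.
The Appendix contains the proofs.

\section{Additive models and mean absolute effects}\label{sec:model}
Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R\times[0,1]^d$, where
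\[
Y=\mu(X)+\eps,\qquad \mu(x)=\mu_0+\sum_{s=1}^df_s(x_s),\qquad f_s(0)=0 .
\]
We write $X_s$ for the $s$-th variable and $X_{is}$ for its $i$-th observation.
The variable is called relevant if $f_s\not\equiv0$.

For a linear start $m_\theta(x)=\theta_0+\sum_s\theta_sx_s$, put $g_s(x)=f_s(x)-\theta_sx$ and
\begin{equation}\label{eq:v}
v_s(\theta)=\min_{c\in\mathbb R}\E\,|g_s(X_s)-c| .
\end{equation}
This is the mean absolute deviation, about its median, of the part of $f_s$ that the start misses.
If $\theta_s=0$, it equals the mean absolute effect $v_s(0)$ of the variable.
Under the assumptions below, $v_s(0)>0$ exactly when the variable is relevant.

\section{Stagewise estimators and selection counts}\label{sec:esti}
Let $K_b$ be the normal density with mean zero and standard deviation $b$, and let $\mathbb H$ be a finite set of bandwidths.
For $x,z\in[0,1]$ define
\[
\wh q_{s,b}(x)=\frac1n\sum_{i=1}^nK_b(x-X_{is}),\qquad
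\phi_{s,z,b}(x)=\frac{K_b(x-z)}{\wh q_{s,b}(x)},\qquad
r_{is}=Y_i-\theta_0-\theta_sX_{is}.
\]
For a constant $R>0$, the dictionary and the empirical risk are
\begin{align*}
\D(\theta)&=\{r_{is}\,\phi_{s,X_{is},b}(x_s):\ i\le n,\ s\le d,\ b\in\mathbb H,\ |r_{is}|\le R\},\\
\wh L(\xi)&=\min_{a\in\mathbb R}\frac1{2n}\sum_{i=1}^n\{Y_i-m_\theta(X_i)-a-\xi(X_i)\}^2 .
\end{align*}
These are the dictionary $\D_1$ and the risk of Matsuno and Naito (2026) for additive adjustment and squared loss, with two changes.
First, words with $|r_{is}|>R$ are removed; their theory also uses a bounded part of the dictionary, defined differently.
Second, the intercept is refitted, so that no variable is charged for a constant.

Fix $\tau\ge2$ and put $\pi_k=\tau/(k-1+\tau)$.
The procedure has three steps.
\begin{enumerate}[label=$\langle\textit{Step }\arabic*\rangle$,leftmargin=2cm]
\item Choose a start $\theta$, for example by the LASSO applied to the same data.
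\item Put $\xi_0=0$. For $k=1,\dots,I$, choose $B_k\in\D(\theta)$ minimizing $\wh L((1-\pi_k)\xi_{k-1}+\pi_kB)$, and put $\xi_k=(1-\pi_k)\xi_{k-1}+\pi_kB_k$.
\item Report the counts $\C_s(I)=\#\{k\le I: B_k\text{ is a word in the variable }x_s\}$.
\end{enumerate}
Ties may be broken in any way.
For a convex combination $\xi$ of words, let $W_s$ be $R$ times the total weight of its words in $x_s$, and let $\xi^{(s)}$ be their weighted sum.
Thus $\sum_sW_s=R$.
For the iterate $\xi_k$ we write $W_{k,s}$.

\section{Theoretical results}\label{sec:theo}
Put $h=n^{-1/3}$ and $L=\ln(nd)$.
For a function $g$ on $[0,1]$, let $\Lip(g)$ be its Lipschitz constant and let
\[
[g]=\min_{c\in\mathbb R}\int_0^1|g(x)-c|\,dx .
\]
Our assumptions involve constants $\kappa\in(0,1)$ and $M>0$.
\begin{enumerate}[label=(A\arabic*)]
\item The conditional density $q_s(x_s\mid x_{-s})$ of each variable given all the others takes values in $[\kappa,1/\kappa]$. Each marginal density $q_s$ has total variation at most $1/\kappa$ on $[0,1]$.
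\item $\eps=F(X,Z)$, where $Z$ is standard normal and independent of $X$, and $F(x,\cdot)$ is odd with a continuous derivative in $[\kappa,1/\kappa]$.
\item $|\mu_0|+\sum_s\Lip(f_s)\le M$.
\item $\mathbb H\subset[\kappa h,h/\kappa]$ and $1\le|\mathbb H|\le1/\kappa$.
\item $d\ge n^{1/3}L^4$ and $L\le n^{1/20}$.
\end{enumerate}
Assumption (A1) says that no variable is nearly determined by the others.
It does not require correlations to be small or to decay.
For instance, its first part holds if the variables are independent given a latent factor and have conditional densities in $[\kappa,1/\kappa]$.
The correlation matrix may then have an eigenvalue of order $d$.
Assumption (A2) covers heteroscedastic normal errors.

We call $\theta$ admissible if $\|\theta\|_1\le M$ and $\sum_sv_s(\theta)\le R$.
Since $v_s(\theta)\le\Lip(g_s)/2$, the second condition is automatic when $R\ge M$.
Positive constants $c,C,n_0$ depend only on $\kappa,M,R,\tau$, and may change from line to line.

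The main theorem rests on two lemmas.
In both, we assume (A1)--(A5) and $n\ge n_0$, and the conclusions hold for all admissible $\theta$ on one event of probability at least $1-1/n$.
The first lemma links the counts to near-minimizers of the risk.
Its inequality is the usual greedy bound, as in Lemma 4.1 of Matsuno and Naito (2026).

\begin{Lem}\label{lem:alg}
For all $k,I\ge1$ and all $s$,
\begin{equation}\label{eq:count}
\wh L(\xi_k)\le\min_{\co(\D(\theta))}\wh L+\frac{C}{hk},\qquad
\frac{R\,\C_s(I)}I=\frac1\tau W_{I,s}+\Big(1-\frac1\tau\Big)\frac1I\sum_{k=1}^IW_{k,s}.
\end{equation}
\end{Lem}

The second lemma determines the weights of every near-minimizer.

\begin{Lem}\label{lem:near}
Let $\xi$ be a convex combination of words with $\wh L(\xi)\le\min_{\co(\D(\theta))}\wh L+\eta$.
For every $T\subset\{1,\dots,d\}$,
\[
\max_s\big\{|W_s-v_s(\theta)|+[\xi^{(s)}-g_s]\big\}
\le C\Big\{(1+|T|)^2L^6h+\sum_{s\notin T}v_s(\theta)+\frac\eta h\Big\}.
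\]
\end{Lem}

\begin{Thm}\label{thm:main}
Assume (A1)--(A5) and $n\ge n_0$.
With probability at least $1-1/n$, simultaneously for all admissible $\theta$, all $I\ge1$ and all $T\subset\{1,\dots,d\}$,
\begin{equation}\label{eq:main}
\max_{s\le d}\Big|\frac{R\,\C_s(I)}I-v_s(\theta)\Big|
\le C\Big\{\frac{(1+|T|)^2L^6}{n^{1/3}}+\sum_{s\notin T}v_s(\theta)+\frac{n^{2/3}\ln(eI)}I\Big\}.
\end{equation}
The same bound holds for $\max_s[\wh f_s-f_s]$, where $\wh f_s(x)=\theta_sx+\xi_I^{(s)}(x)$.
\end{Thm}

Because the bound is uniform in $\theta$, it applies to starts computed from the same data.
The second term vanishes when $T$ contains the relevant variables and those kept by the start.
The third term is dominated by the first for every $I\ge n$, so the algorithm cannot be run for too long.
The bound on $\wh f_s$ also identifies variables that the start kept by mistake.
For the discarded variables we obtain the following.

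\begin{Cor}\label{cor:sel}
On the event of Theorem \ref{thm:main}, suppose that at most $k\ge1$ variables are relevant and that an admissible start $\wh\theta$ has at most $k$ nonzero slopes.
Put $r_n=Ck^2L^6n^{-1/3}$ with $C$ large enough, and let $I\ge n$.
\begin{enumerate}[label=(\alph*)]
\item Let $t\ge r_n$, and suppose that $v_s(0)>t+r_n$ for all relevant $s$. Then
\[
\{s:\wh\theta_s=0,\ R\,\C_s(I)/I>t\}=\{s:\wh\theta_s=0,\ f_s\not\equiv0\}.
\]
\item At least $\{R-\sum_sv_s(\wh\theta)\}/r_n-2k$ irrelevant variables have $\C_s(I)\ne0$.
\end{enumerate}
\end{Cor}

For bounded $k$, fixed effects and $d$ polynomial in $n$, part (a) applies to the rule $\C_s(I)>n^{-1/4}I$, which involves no unknown constant.
Part (b) shows that a threshold is needed: in the presence of a fixed surplus, the rule $\C_s(I)\neq0$ admits a diverging number of irrelevant variables.

The next theorem shows that the rate, and the lower bound on $d$ in (A5), are sharp up to logarithms.

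\begin{Thm}\label{thm:lower}
\begin{enumerate}[label=(\alph*)]
\item Let $X$ be uniform and let $\eps$ be standard normal and independent of $X$. With the infimum over all estimators and the supremum over all $\mu$ that satisfy (A3) and depend only on $x_1$,
\[
\liminf_{n\to\infty}\ \inf_{\wh v}\ \sup_\mu\ \P\Big(|\wh v-v_1(0)|\ge\frac{c}{n^{1/3}\ln n}\Big)\ge\frac12 .
\]
\item For every run of the algorithm, the left-hand side of \eqref{eq:main} is at least $\{R-\sum_sv_s(\theta)\}/d$.
\end{enumerate}
\end{Thm}

Thus, with a fixed surplus and fixed $d$, the counts are not even consistent for \eqref{eq:v}.
There is a simple remedy.
Appending independent uniform variables preserves (A1)--(A4), so one can always append enough of them to meet the lower bound in (A5).
Adding pure noise then turns an inconsistent measure of importance into a nearly minimax one.

\section{Distribution of the counts}\label{sec:law}
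We now describe how the surplus is divided.
We take the uniform design and normal errors, as in the simulations of Matsuno and Naito (2026).
For fixed $\sigma,a,a'>0$, on which the constants may now also depend, we assume:
\begin{enumerate}[label=(B\arabic*)]
\item $X$ is uniform on $[0,1]^d$, $\eps\sim\mathcal N(0,\sigma^2)$ is independent of $X$, $|\mathbb H|=1$, and $n\le d\le n^a$.
\item The start satisfies $\|\wh\theta\|_1\le M$ and $\|\wh\theta-\theta^*\|_1=O_P(n^{-a'})$ for a nonrandom $\theta^*$. The set $T=\{s:v_s(\theta^*)>0\}$ has bounded size, and the surplus $\beta^*=R-\sum_sv_s(\theta^*)$ is bounded away from zero.
\end{enumerate}
The examples we have in mind are $\wh\theta=0$ and the LASSO, for which $\theta^*$ is the best linear approximation to $\mu$.

\begin{Thm}\label{thm:law}
Assume (A3), (A4), (B1) and (B2), and let $I=I_n$ satisfy $I/(n^{2/3}\sqrt{\ln n})\to\infty$.
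There is a scale $w_n$, depending on the data only through the design, with $c\le w_nn^{2/3}\sqrt{\ln n}\le C$, such that for every $x>0$,
\[
\frac{w_n}{\beta^*}\ \#\Big\{s\notin T:\ \frac{R\,\C_s(I)}I>x\,w_n\Big\}\ \stackrel{P}{\longrightarrow}\ e^{-x}.
\]
\end{Thm}

In words, about $\beta^*/w_n$ irrelevant variables share the surplus, and their counts look like a sample from the exponential distribution with mean $Iw_n/R$.
The condition on $I$ says exactly that this mean diverges, which is necessary for integer counts to have a continuous limit.
The shape of the limit does not depend on $\mu$, $\sigma$ or $R$.

\section{Concluding remarks}\label{sec:concl}
\begin{itemize}
\item The counts have a population meaning.
They estimate the mean absolute effects missed by the start, at a nearly minimax rate, and thereby correct its variable selection.
Lemma \ref{lem:near} concerns all near-minimizers, so the same conclusion holds for any selection rule that satisfies \eqref{eq:count}.
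\item The irrelevant variables take over the role of a tuning parameter.
By competing for the surplus, they hold the price of one unit of weight at the noise level, up to logarithms (Lemma \ref{lem:noise}(b)).
\item The results have the following limits.
\begin{itemize}
\item They concern squared loss and symmetric errors, with trimming and a refitted intercept.
Bernoulli and Poisson regression remain open.
\item The minimax statement is about estimating the effects.
We do not claim that the signal size in Corollary \ref{cor:sel} is the smallest at which selection is possible, and the logarithmic factors are not optimized.
\item Theorem \ref{thm:law} describes the bulk of the irrelevant counts.
Their maximum is bounded by Theorem \ref{thm:main}, but its limit law is not determined here.
\end{itemize}
\end{itemize}

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{subsection}{0}
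\setcounter{equation}{0}
\setcounter{Lem}{0}

\subsection{Notation and properties of the design}
Throughout, $n$ is large, $\Lambda=L^3h$, and we use $(nh)^{-1/2}=h$.
``With high probability'' means with probability at least $1-Cn^{-2}$.
Only a bounded number of such events occur, and once one is established we work on it.
For the inequalities of Hoeffding and Bernstein, Gaussian concentration, symmetrization and contraction, see Boucheron et al.\ (2013).
For the matrix Chernoff and Bernstein inequalities, see Tropp (2012).

Functions are identified with their vectors of values at the design points.
We write $\ip{u}{u'}=n^{-1}\sum_iu_iu_i'$, $\|u\|_n^2=\ip uu$ and $u^\circ=u-\ip u1$.
For functions on $[0,1]$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to Lebesgue measure.
For finite signed measures $\nu=(\nu_s)_{s\le d}$ on $[0,1]\times\mathbb H$, put
\[
G\nu_s=\int\phi_{s,z,b}\,d\nu_s(z,b),\qquad G\nu(x)=\sum_sG\nu_s(x_s),\qquad\|\nu\|=\sum_s\|\nu_s\|,
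\]
where $\|\nu_s\|$ is the total mass of $|\nu_s|$.
A convex combination of words has the form $G\nu$ with $\|\nu_s\|\le W_s$.

Extend $q_s$ by zero.
Bernstein's inequality on a fine grid gives, with high probability,
\begin{equation}\label{eq:kde}
\max_{s,b}\sup_{x\in[-1,2]}|\wh q_{s,b}(x)-K_b*q_s(x)|\le C\sqrt L\,h .
\end{equation}
Hence $c\le\wh q_{s,b}\le C$ on $[0,1]$.
With $\Omega(x)=h^{-1}e^{-|x|/h}$, it follows that
\begin{equation}\label{eq:env}
|\partial_z^j\phi_{s,z,b}(x)|\le Ch^{-j}\Omega(x-z),\qquad j=0,1,2,3 .
\end{equation}

For $|y|\le\kappa h$ we have $|K_b(x+\mathrm iy)|\le2K_b(x)$.
So $\wh q_{s,b}$ is bounded by $C$ within complex distance $\kappa h$ of $[0,1]$.
By Cauchy's estimate, its modulus stays above $c$ within some smaller distance $c_0h$.
In that region $\phi_{s,z,b}$ is analytic and bounded by $C/h$.
Divide $[0,1]$ into $N=\lceil1/(c_0h)\rceil$ equal bins.
Let $V$ be the space of functions that are polynomials of degree less than $p=\lceil7\ln n\rceil$ on each bin.
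Taylor expansion at the bin centers has error at most $C2^{-p}/h$, so
\begin{equation}\label{eq:approx}
\inf_{g\in V}\|G\nu_s-g\|_\infty\le n^{-4}\|\nu_s\| .
\end{equation}
Let $\mathcal P_{J,l}$, $0\le l<p$, be the Legendre polynomials on the bin $J$, with supremum norm one.
The coefficients of $g\in V$ are $c_{J,l}=(2l+1)N\int g\mathcal P_{J,l}$, and therefore
\begin{equation}\label{eq:leg}
\sum_J\sup_J|g|\le\sum_{J,l}|c_{J,l}|\le p^2N\|g\|_1 .
\end{equation}

By (A1) and $nh^2\gg L$, with high probability every bin of every variable contains between $cnh$ and $Cnh$ observations, and every product of bins of two different variables contains at most $Cnh^2$.
Write $\Omega_{s,z}=\Omega(X_s-z)$.
Summing over bins gives, for $s\ne t$,
\begin{equation}\label{eq:sums}
\ip{\Omega_{s,z}}1\le C,\qquad\|\Omega_{s,z}\|_n^2\le C/h,\qquad\ip{\Omega_{s,z}}{\Omega_{t,z'}}\le C .
\end{equation}

\subsection{Proof of Lemma \ref{lem:alg}}
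The dictionary is nonempty on the event of Lemma \ref{lem:comp} below.
By \eqref{eq:env} and \eqref{eq:sums}, every word satisfies $\|B\|_n^2\le C/h$.
Let $\eta_k=\wh L(\xi_k)-\min_{\co(\D(\theta))}\wh L$.
Bound the minimum in Step 2 by the average over $B$, with the weights of a minimizer over the convex hull.
Since $\wh L$ is a convex quadratic, this gives $\eta_k\le(1-\pi_k)\eta_{k-1}+C\pi_k^2/h$.
As $\pi_1=1$ and $(k+1)(k+1+\tau)\le(k+\tau)^2$, induction yields $\eta_k\le C\tau^2/\{h(k+\tau)\}$.

Let $\iota_k$ indicate that $B_k$ is a word in $x_s$.
The update of the weights can be written as
\[
\tau R\,\iota_k=kW_{k,s}-(k-1)W_{k-1,s}+(\tau-1)W_{k,s}.
\]
Summing over $k\le I$ gives the identity. \qed

\subsection{Lemmas for Lemma \ref{lem:near} and their proofs}
The first lemma recovers one component from a sum.
Subdivide each bin into $n^3$ equal parts.
Let $\Psi$ consist of the functions $1_E-|E|$, where $E$ meets each bin in at most $p$ intervals with endpoints in this subdivision.
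Then $\ln|\Psi|\le CL^2/h$.
For $\psi\in\Psi$ put
\[
\chi_{s,\psi}(x)=\psi(x_s)/q_s(x_s\mid x_{-s}).
\]
This function is bounded by $1/\kappa$ and has conditional mean zero given the other variables.

\begin{Lem}\label{lem:read}
With high probability, for all $s$ and all $\nu$ with $\|\nu\|\le2R$, the vector $u=(G\nu)^\circ$ satisfies
\[
[G\nu_s]\le C\max_{\psi\in\Psi}|\ip{\chi_{s,\psi}}u|+CLh(1+\|u\|_n).
\]
In particular, $[G\nu_s]\le C(\|u\|_n+Lh)$.
\end{Lem}
\begin{proof}
We first treat functions of $x_s$.
By Hoeffding's inequality on a grid and monotonicity, with high probability,
\[
\max_s\sup_{x\in[0,1]}\Big|\frac1n\sum_i\frac{1\{X_{is}\le x\}}{q_s(X_{is}\mid X_{i,-s})}-x\Big|\le C\sqrt{L/n}.
\]
Let $g\in V$ have integral zero.
Round the endpoints of $\{g>0\}$ to obtain $\psi\in\Psi$.
By \eqref{eq:leg}, $\int\psi g\ge\|g\|_1/3$, and both the supremum and the total variation of $\psi g$ are at most $Cp^3N\|g\|_1$.
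Since $p^3N\sqrt{L/n}\to0$, integration by parts gives
\begin{equation}\label{eq:own}
\ip{\chi_{s,\psi}}{g(X_s)}\ge\|g\|_1/4 .
\end{equation}

We next treat functions of the other variables.
Let $\mathcal A_s$ consist of the vectors $\pm1$ and $\pm\phi_{t,z,b}$ with $t\ne s$, $z\in n^{-3}\mathbb Z\cap[0,1]$ and $b\in\mathbb H$.
There are at most $e^{CL/h}$ averages $\bar u$ of $N$ elements of $\mathcal A_s$, and none depends on the $s$-th column of the design.
Condition on the other columns.
Hoeffding's inequality and a union bound give, with high probability,
$|\ip{\chi_{s,\psi}}{\bar u}|\le CLh\|\bar u\|_n$ for all $s,\psi,\bar u$.

We extend this by Maurey's argument (Pisier, 1981).
Any $u'\in\co(\mathcal A_s)$ is the mean of an average $\bar u$ of $N$ independent draws from $\mathcal A_s$, and $\E\|\bar u-u'\|_n^2\le C/(hN)\le C$.
Hence
\begin{equation}\label{eq:cross}
|\ip{\chi_{s,\psi}}{u'}|\le CLh(1+\|u'\|_n),\qquad u'\in\co(\mathcal A_s).
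\end{equation}

Finally, let $g$ be an approximant of $G\nu_s$ from \eqref{eq:approx}, minus its integral.
Up to a uniform error $n^{-2}$, the vector $u-g(X_s)$ lies in $C\co(\mathcal A_s)$.
So \eqref{eq:own} and \eqref{eq:cross} give
\[
\|g\|_1/4\le|\ip{\chi_{s,\psi}}u|+CLh\{1+\|u\|_n+\|g(X_s)\|_n\}.
\]
By \eqref{eq:leg} and the bin counts, $\|g(X_s)\|_n\le Cp^2h^{-1/2}\|g\|_1$.
As $Lp^2h^{1/2}\to0$, the last term is absorbed on the left.
\end{proof}

We now fit pure noise.
For $\beta\in\{0,R/n,\dots,R\}$, the set $\mathcal K_\beta=\{(G\nu)^\circ:\|\nu\|\le\beta\}$ is compact, convex and symmetric, and depends only on the design.
Let $\zeta$ be the projection of $\eps^\circ$ onto $\mathcal K_\beta$, and write $\zeta=(G\omega)^\circ$ with $\|\omega\|\le\beta$.
Put
\[
\rho=\eps^\circ-\zeta,\qquad\lambda=\max_{s,z,b}|\ip\rho{\phi_{s,z,b}}| .
\]
Since $\zeta$ maximizes $\ip\rho\cdot$ over $\mathcal K_\beta$,
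\begin{equation}\label{eq:kkt}
\ip\rho\zeta=\lambda\beta .
\end{equation}
The case $\beta=0$ gives $\rho=\eps^\circ$.

\begin{Lem}\label{lem:noise}
With high probability, the following hold for all these $\beta$ and all $s$.
\begin{enumerate}[label=(\alph*)]
\item $|\ip\rho{g(X_s)}|\le\Lambda\|g\|_1$ for $g\in V$, and $|\ip\rho{G\nu_s}|\le\Lambda[G\nu_s]+n^{-3}\|\nu_s\|$ for all $\nu_s$.
\item $ch\le\lambda\le C\Lambda$.
\item $\|\omega\|=\beta$, $[G\omega_s]\le CLh$ and $\|\omega_s\|\le CL^4h$.
\end{enumerate}
\end{Lem}
\begin{proof}
Condition on the design.
The projection onto $\mathcal K_\beta$ and its residual are odd and $1$-Lipschitz.
By (A2), for any fixed vector $u$, both $\ip u\zeta$ and $\ip u\rho$ are therefore odd functions of $(Z_1,\dots,Z_n)$ with Lipschitz constant $\|u\|_n/(\kappa\sqrt n)$.
They have mean zero, and Gaussian concentration gives
\begin{equation}\label{eq:conc}
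\P\Big(\max\{|\ip u\zeta|,|\ip u\rho|\}>\frac{y\|u\|_n}{\kappa\sqrt n}\ \Big|\ X_1,\dots,X_n\Big)\le4e^{-y^2/2}.
\end{equation}
Also, with high probability, $\|\zeta\|_n$ and $\|\rho\|_n$ are at most $\|\eps\|_n\le C$.

(a) We have $\|\mathcal P_{J,l}(X_s)\|_n\le Ch^{1/2}$.
By \eqref{eq:conc} and a union bound, $|\ip\rho{\mathcal P_{J,l}(X_s)}|\le C\sqrt L\,h^2$ for all indices.
Now \eqref{eq:leg} gives the first claim.
The second follows from \eqref{eq:approx} and $\ip\rho1=0$.

(b) The upper bound follows from (a).
For $\beta=0$ it bounds $|\ip{\eps^\circ}{\phi_{s,z,b}}|$, so for every $\beta$,
\begin{equation}\label{eq:zeta}
\|\zeta\|_n^2\le\ip{\eps^\circ}\zeta\le C\Lambda .
\end{equation}
For the lower bound we exhibit more directions of noise than $\zeta$ can remove.
Let $d_0=\lceil L^4/h\rceil\le d$ and $N_0=d_0N\asymp L^4h^{-2}$.
Fix $b$.
For $s\le d_0$ and a bin $J$ with center $z_J$, define
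\[
a_{s,J}=h^{1/2}\phi_{s,z_J,b}(X_s),\qquad
\gamma_{s,J}=h^{-1/2}\big\{1_J(X_s)-\P(X_s\in J\mid X_t,\ t<s)\big\}.
\]
Let $\mathsf A$ and $\mathsf G$ be the maps from $\mathbb R^{N_0}$ to $(\mathbb R^n,\|\cdot\|_n)$ with these columns.
The bin counts and \eqref{eq:sums} give $\|a_{s,J}\|_n\le C$ and $\ip{a_{s,J}}{\gamma_{s,J}}\ge c$.

The $\gamma_{s,J}$ with different $s$ are martingale differences, so their population Gram matrix is block diagonal.
By (A1), each block has norm at most $C$.
Moreover, $\sum_{s,J}\gamma_{s,J}^2\le CN_0$ pointwise.
The matrix Chernoff inequality gives $\|\mathsf G\|\le C$, except with probability $N_0e^{-cn/N_0}\le n^{-2}$.

Since $\operatorname{tr}(\mathsf G^*\mathsf A)\ge cN_0$, the singular values of $\mathsf A$ have sum at least $cN_0$.
The sum of their squares is at most $CN_0$.
Hence at least $cN_0$ of them exceed $c$.
Intersect the span of the corresponding left singular vectors with the centered vectors, and let $\Pi$ be the projection onto this intersection.
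Its rank is at least $cN_0$.

Given the design, the errors are independent and centered, with variances at least $\kappa^2$.
By Gaussian concentration, $\|\Pi\eps\|_n^2\ge cN_0/n\ge cL^4h$ with high probability.
This is much larger than \eqref{eq:zeta}, so $\|\Pi\rho\|_n^2\ge cN_0/n$.
Therefore
\[
N_0h\lambda^2\ge\|\mathsf A^*\rho\|_2^2\ge c\|\Pi\rho\|_n^2\ge cN_0/n ,
\]
which gives $\lambda\ge ch$.

(c) By \eqref{eq:conc} and the bound on $|\Psi|$, we have $\max_{s,\psi}|\ip{\chi_{s,\psi}}\zeta|\le CLh$ with high probability.
Lemma \ref{lem:read} then gives $[G\omega_s]\le CLh$.
By \eqref{eq:kkt},
\[
\lambda(\beta-\|\omega\|)+\sum_s\big(\lambda\|\omega_s\|-\ip\rho{G\omega_s}\big)=0 .
\]
All terms are nonnegative, so all vanish.
Thus $\|\omega\|=\beta$, and (a) gives $\lambda\|\omega_s\|\le C\Lambda Lh$.
Now apply (b).
\end{proof}

Fix an admissible $\theta$, and abbreviate $v_s=v_s(\theta)$.
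Let $c_s$ be a median of $g_s(X_s)$.
Let $\alpha_s$ be the measure $\{g_s(z)-c_s\}q_s(z)\,dz$, placed at one fixed $b\in\mathbb H$.
Then $\|\alpha_s\|=v_s$, and
\[
\wh q_{s,b}(x)\{G\alpha_s(x)-g_s(x)+c_s\}
=\int K_b(x-z)\{g_s(z)-g_s(x)\}q_s(z)\,dz+\{g_s(x)-c_s\}(K_b*q_s-\wh q_{s,b})(x).
\]
Since $|g_s-c_s|\le\Lip(g_s)$ and $\sum_s\Lip(g_s)\le2M$, \eqref{eq:kde} gives
\begin{equation}\label{eq:bias}
\sum_s\|G\alpha_s-g_s+c_s\|_\infty\le C\sqrt L\,h .
\end{equation}
From now on, $\beta$ is the largest grid value not exceeding $R-\sum_sv_s$.
The next lemma shows that the actual dictionary nearly reproduces $G\alpha+G\omega$.

\begin{Lem}\label{lem:comp}
With high probability, for every admissible $\theta$ there is $\xi^*\in\co(\D(\theta))$ such that $\Delta^*=(\xi^*-G\alpha)^\circ-\zeta$ satisfies $\|\Delta^*\|_n\le C\Lambda$ and $|\ip\rho{\Delta^*}|\le C\Lambda^2$.
\end{Lem}
\begin{proof}
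Partition $[0,1]\times[-R-M,R+M]$ by a grid of rectangles, with widths in $[Lh^2/4,Lh^2/2]$ and heights in $[Lh/4,Lh/2]$.
The density of $(X_s,Y)$ is at least $c$ on this set, so each rectangle has probability at least $cL^2/n$.
Except with probability $Cdne^{-cL^2}$, each rectangle contains some $(X_{is},Y_i)$, for every $s$.

On this event, for all $\theta,s,z$ and either sign, there is an $i$ with
\[
|X_{is}-z|\le Lh^2,\qquad\pm r_{is}\in[R-3Lh,R].
\]
The choice can be made piecewise constant in $z$.
By \eqref{eq:env}, the corresponding word $B$ satisfies $|B/R\mp\phi_{s,z,b}|\le CLh\,\Omega(\cdot-z)$.

In the integrals defining $G\alpha$ and $G\omega$, replace each $\pm\phi_{s,z,b}$ by this $B/R$.
This uses total weight $(\sum_sv_s+\beta)/R\in[1-1/n,1]$.
Give the remaining weight to any word, and call the result $\xi^*$.
Then
\[
|\xi^*-G\alpha-G\omega|(x)\le CLh\sum_s\int\Omega(x_s-z)\,d(|\alpha_s|+|\omega_s|)+Ch^2 .
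\]
The sum involving $\alpha$ is bounded by $C$.
By \eqref{eq:sums} and Lemma \ref{lem:noise}(c), the sum involving $\omega$ has squared empirical norm at most
\[
C\|\omega\|^2+Ch^{-1}\sum_s\|\omega_s\|^2\le CL^4 .
\]
Hence $\|\Delta^*\|_n\le C\Lambda$.
The $L_1$ norms of the components of $\xi^*-G\alpha-G\omega$ add up to at most $CLh$, so Lemma \ref{lem:noise}(a) gives the second bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:near}}
Write $\xi=G\nu$ with $\|\nu_s\|\le W_s$, and put
\[
e_s=G\nu_s-G\alpha_s,\qquad\Delta=(\xi-G\alpha)^\circ-\zeta,\qquad D=\|\Delta\|_n+\Lambda .
\]
The vector $\mathfrak b=(\sum_sg_s-G\alpha)^\circ$ has $\|\mathfrak b\|_n\le\Lambda$ by \eqref{eq:bias}, and $\wh L(\xi)=\frac12\|\rho+\mathfrak b-\Delta\|_n^2$.
Expanding $\wh L(\xi)\le\wh L(\xi^*)+\eta$ and using Lemma \ref{lem:comp}, we obtain
\begin{equation}\label{eq:basic}
\tfrac14\|\Delta\|_n^2-\ip\rho\Delta\le\eta+C\Lambda^2 .
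\end{equation}

Apply Lemma \ref{lem:read} to $\nu-\alpha-\omega$, whose mass is at most $2R$.
Together with Lemma \ref{lem:noise}(a) and (c), it gives
\begin{equation}\label{eq:es}
[e_s]\le CD,\qquad|\ip\rho{e_s}|\le C\Lambda D .
\end{equation}

We next bound the weights from below.
Put $\underline q_s=\min_b\wh q_{s,b}$.
Then $\int_0^1\phi_{s,z,b}\,\underline q_s\le1$.
Moreover, $\|\underline q_s-q_s\|_1\le C\sqrt L\,h$ by \eqref{eq:kde} and the bounded variation of $q_s$.
By \eqref{eq:bias} and \eqref{eq:es},
\begin{equation}\label{eq:low}
W_s\ge\int_0^1|G\nu_s|\,\underline q_s\ge\min_{c'\in\mathbb R}\int_0^1|g_s-c'|\,\underline q_s-CD\ge v_s-CD .
\end{equation}
The last step uses that the minimizing constant lies in the range of $g_s$.

Now define $\Gamma_s=\lambda(W_s-v_s)-\ip\rho{e_s}$.
Since $\beta\ge\sum_s(W_s-v_s)-R/n$, \eqref{eq:kkt} yields
\[
-\ip\rho\Delta=\lambda\beta-\sum_s\ip\rho{e_s}\ge\sum_s\Gamma_s-\lambda R/n .
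\]
For $s\in T$, \eqref{eq:es} and \eqref{eq:low} give $\Gamma_s\ge-C\Lambda D$.
For $s\notin T$, the definition of $\lambda$ gives $\ip\rho{e_s}\le\lambda(W_s+v_s)$, so $\Gamma_s\ge-2\lambda v_s$.
Insert these bounds in \eqref{eq:basic}, and absorb the term $C|T|\Lambda D$ by Young's inequality.
The result is
\begin{equation}\label{eq:E}
D^2+\sum_s(\Gamma_s)_+\le C\mathcal E,\qquad
\mathcal E=\eta+(1+|T|)^2\Lambda^2+\lambda\sum_{s\notin T}v_s .
\end{equation}

Recall that $\lambda\le C\Lambda\le CD$.
For every $s$, \eqref{eq:es} gives $\lambda(W_s-v_s)\le(\Gamma_s)_++CD^2$, and \eqref{eq:low} gives $\lambda(v_s-W_s)\le CD^2$.
Also $\lambda[\xi^{(s)}-g_s]\le CD^2$ by \eqref{eq:bias} and \eqref{eq:es}.
Thus the quantity in the lemma is at most $C\mathcal E/\lambda$.
The bound $\lambda\ge ch$ completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:sel}}
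Apply Lemma \ref{lem:near} to each $\xi_k$ with $\eta=C/(hk)$, and average as in \eqref{eq:count}.
Since $\sum_{k\le I}1/k\le\ln(eI)$, this proves the theorem.

For the corollary, let $T$ consist of the relevant variables and those with $\wh\theta_s\ne0$.
For $I\ge n$, the right-hand side of \eqref{eq:main} is at most $r_n$, which gives (a).
Outside $T$, the numbers $R\,\C_s(I)/I$ are each at most $r_n$ and add up to at least $R-\sum_sv_s(\wh\theta)-2kr_n$.
This gives (b). \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Part (b) follows from $\sum_s\C_s(I)=I$.

For (a) we use the moment matching method of Lepski et al.\ (1999); see also Cai and Low (2011) and Han et al.\ (2020).
By Bernstein's theorem on polynomial approximation of $|x|$ and duality, for every $K\ge1$ there are two distributions on $[-1,1]$ whose first $K$ moments agree and whose first absolute moments differ by at least $c/K$.
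Take $K=\lceil\ln n\rceil$ and $m=\lceil1/h\rceil$.
Draw $t_1,\dots,t_m$ independently from one of the two distributions, and put
\[
f_1(x)=c_1h\,t_j\sin(2\pi mx),\qquad(j-1)/m\le x\le j/m .
\]
For small $c_1$, (A3) holds.
Since $f_1(X_1)$ is symmetric, $v_1(0)=(2c_1h/\pi)\,m^{-1}\sum_j|t_j|$.
Under the two priors, this lies within $O_P(hm^{-1/2})$ of two values that differ by at least $ch/K$.

With probability tending to one, each of the $m$ intervals contains at most $2nh$ observations.
Given such a design, the data reduce by sufficiency to independent $\mathcal N(a_jt_j,1)$ variables with known $a_j\le1$.
By the Hermite expansion of the likelihood ratio, the two mixtures for one $j$ have total variation distance at most $(\sum_{k>K}1/k!)^{1/2}=o(1/m)$.
The two laws of the data therefore have total variation distance $o(1)$, and (a) follows. \qed

\subsection{Lemmas for Theorem \ref{thm:law} and their proofs}
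We now assume (B1) and (B2), so (A1)--(A5) hold and $L\asymp\ln n$.
We drop $b$ from the notation for $\phi$, and put
\[
\delta=h/\sqrt L,\qquad\ell=L^{1/20}.
\]
Note that $e^{-c\ell}$ decays faster than every power of $L$.
The symbols $\P_X$ and $\E_X$ are conditional on the design.
For functions on $[0,1]$, $\Var$ and $\Cov$ refer to the uniform distribution.

We need two more properties of the design.
With high probability, for all $s,t$ and all $g,g'\in V$,
\begin{align}
|\ip{g(X_s)^\circ}{g'(X_t)^\circ}-1\{s=t\}\Cov(g,g')|&\le L^2h\,(\Var g\,\Var g')^{1/2},\label{eq:gram}\\
|\ip{g(X_s)^\circ}{g'(X_t)^\circ}|&\le L^5h^{1/2}\|g\|_1\|g'\|_1\qquad(s\ne t).\label{eq:coh}
\end{align}
For \eqref{eq:gram}, apply the matrix Bernstein inequality on the space of functions $g(x_s)+g'(x_t)$, where the squared supremum norm is at most $Cp^2N$ times the squared $L_2$ norm.
For \eqref{eq:coh}, the scalar Bernstein inequality gives the bound $C\sqrt{Lh}$ for the functions $N\mathcal P_{J,l}$, and \eqref{eq:leg} extends it to $V$.

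Take an equispaced grid in $[0,1]$ that contains the endpoints and has spacing of order $\delta/\ell$.
The \emph{atoms} $\varphi_{sj}$ of the variable $s$ are the approximants \eqref{eq:approx} of $\phi_{s,z}$ at the grid points $z$, together with their negatives.
Passing between atoms and kernels causes errors $O(n^{-3})$, which we do not display.
Two atoms of one variable are \emph{neighbors} if they have the same sign and their centers are within $\ell\delta$.
An atom has at most $C\ell^2$ neighbors, including itself.

Given the design, the scores $S_{sj}=\ip{\eps^\circ}{\varphi_{sj}}$ are jointly normal.
For fixed $s$, write their covariances as $\sigma^2\Sigma_{jl}/n$ and their correlations as $\varrho_{jl}$.
We use three facts.
\begin{enumerate}[label=(F\arabic*)]
\item $\Sigma_{jj}\asymp1/h$, and $\Sigma_{jj}$ depends on $s$ only through a factor $1+O(L^2h)$.
\item For distinct atoms of equal sign with centers $z,z'$, put $\vartheta=\min(1,|z-z'|/h)$. Then $|1-\Sigma_{jl}/\Sigma_{jj}|\le C\vartheta$ and $1-\varrho_{jl}^2\ge c\vartheta^2$.
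\item If the signs differ, or the centers are more than $Lh$ apart, then $\varrho_{jl}\le1/L$.
\end{enumerate}
Except for the lower bound in (F2), these follow directly from \eqref{eq:kde}, \eqref{eq:env}, \eqref{eq:gram} and $\phi\ge0$.
For that bound, $\phi_{s,z}(x)/\phi_{s,z'}(x)$ is a multiple of $e^{x(z-z')/b^2}$, and
\[
\min_{a}\int_0^1(1-ae^{\gamma x})^2dx=1-\frac{\tanh(\gamma/2)}{\gamma/2}\ge c\min(1,\gamma^2).
\]
Integrating over an interval of length $b$ containing $z'$ gives $\int(\phi_{s,z'}-a\phi_{s,z})^2\ge c\vartheta^2/h$ for all $a$.
The regression coefficient is bounded by (F1).
For bounded $a$, centering subtracts only $O(1)$, which is negligible because $\vartheta\ge1/L$.
Now apply \eqref{eq:gram}.

For a level $y$, put $P_{sj}=\P_X(S_{sj}>y)$ and $P_s=\sum_jP_{sj}$.
We consider the interval of levels for which
\begin{equation}\label{eq:range}
h^{-2}\le dP_1\le Lh^{-2}.
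\end{equation}
By (F1) and $n\le d\le n^a$, throughout this interval
\[
y\asymp h\sqrt L,\qquad e^{-CL}\le P_{sj}\le e^{-cL},\qquad P_s\asymp P_1\le Lh .
\]
Put $w=\sigma^2/(ny)\asymp h\delta$.

Fix a large constant $C_1$.
Let $U_s$ be the number of atoms of $s$ with score above $y+\ell\delta$, plus the number of ordered pairs of non-neighbors with both scores above $y-C_1\ell\delta$.
Let $H_s$ be the number of atoms with score above $y$.
A variable with $H_s\ge1$ is called \emph{regular} if $U_s=0$, and \emph{irregular} otherwise.
Counting neighbors gives
\begin{equation}\label{eq:H}
H_s\le C\ell^2+U_s,\qquad H_s^2\le C\ell^2H_s+U_s .
\end{equation}
For a regular variable, let $j$ be its atom of largest score, which is almost surely unique, and put
\[
\varphi_s=\varphi_{sj},\qquad\Sigma_s=\Sigma_{jj},\qquad\wt w_s=(S_{sj}-y)/\Sigma_s .
\]
For all other variables put $\wt w_s=0$.
Thus $0\le\wt w_s\le C\ell w$.
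We shall show that $\wt w_s$ approximates $R\,\C_s(I)/I$.
Its law is found by a version of the double sum method of Pickands (1969).

\begin{Lem}\label{lem:one}
Put $P_s^+=\P_X(\wt w_s>0)$.
Uniformly in $s$ and in the levels \eqref{eq:range},
\[
\E_XU_s\le e^{-c\ell}P_s,\qquad\frac{cP_s}{\ell^2}\le P_s^+\le P_s,\qquad
\sup_{x\ge0}\Big|\frac{\P_X(\wt w_s>xw)}{P_s^+}-e^{-x}\Big|\le\frac{C\ell^5}{\sqrt L}.
\]
\end{Lem}
\begin{proof}
Mills' ratio gives $\P_X(S_{sj}>y+\ell\delta)\le e^{-c\ell}P_{sj}$ and, uniformly in $x\ge0$,
\begin{equation}\label{eq:mills}
\P_X(y+xw\Sigma_{jj}<S_{sj}\le y+\ell\delta)=P_{sj}\{e^{-x}+O(1/L)\}.
\end{equation}

Two standard normal variables with correlation $\varrho$ exceed positive levels $t$ and $t'$ with probability at most $\exp[-(t^2+t'^2)/\{2(1+\varrho_+)\}]$.
This is seen by taking their linear combination with coefficients $t$ and $t'$.
Hence a pair of non-neighbors is counted in $U_s$ with probability at most
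\[
e^{C\ell}(P_{sj}P_{sl})^{1/\{1+(\varrho_{jl})_+\}}.
\]
By (F2) and (F3), $\varrho_{jl}\le1-c\ell^2/L$, so this is at most $e^{-c\ell^2}(P_{sj}+P_{sl})$.
We use this bound for the at most $L^2$ atoms within $Lh$ of a given atom.
For the others, (F3) gives the bound $e^{C\ell}P_{sj}P_{sl}$.
Since $P_s\le CLh$, summation proves the first claim.

By \eqref{eq:H}, $P_s=\E_XH_s\le C\ell^2(P_s^++\E_XU_s)$.
This proves the second claim.

Let $A_j$ be the event that $S_{sj}$ is largest among the scores of its neighbors.
When $U_s=0$, all atoms above $y$ are mutual neighbors, and so
\[
1\{\wt w_s>xw\}=\sum_j1\{A_j,\ y+xw\Sigma_{jj}<S_{sj}\le y+\ell\delta\}.
\]
Otherwise the two sides differ by at most $H_s\le C\ell^2U_s$.

Write $S_{sl}=(\Sigma_{jl}/\Sigma_{jj})S_{sj}+S_l^\perp$, where the residuals $S_l^\perp$ are independent of $S_{sj}$.
The event $A_j$ says that $S_l^\perp\le(1-\Sigma_{jl}/\Sigma_{jj})S_{sj}$ for every neighbor $l\ne j$.
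By (F2), $S_l^\perp$ has standard deviation at least $ch\vartheta$.
As $S_{sj}$ ranges over $[y,y+\ell\delta]$, the bound on $S_l^\perp$ moves by at most $C\vartheta\ell\delta$.
So $\P_X(A_j\mid S_{sj})$ varies over this range by at most $C\ell^3\delta/h=C\ell^3/\sqrt L$.
With \eqref{eq:mills} we obtain
\[
\P_X(\wt w_s>xw)=e^{-x}\sum_jP_{sj}\,\P_X(A_j\mid S_{sj}=y)+O(\ell^3L^{-1/2}P_s).
\]
Compare this with the case $x=0$ and use the second claim.
\end{proof}

Integrating over $0\le x\le C\ell$ gives $\E_X\wt w_s=\{1+o(1)\}wP_s^+$ and $\E_X\wt w_s^2\le Cw^2P_s^+$.
The sum $\sum_s\E_X\wt w_s$ is continuous in $y$.
It is $O(L^{-1/2})$ at one end of \eqref{eq:range} and at least $c\sqrt L/\ell^2$ at the other.
From now on, $y$ is the smallest level in this interval with
\[
\sum_s\E_X\wt w_s=\beta^*,
\]
and $w_n$ is the corresponding $w$.
For designs outside our events, put $w_n=h\delta$.

The next lemma separates the variables in a lower bound for the empirical norm.

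\begin{Lem}\label{lem:test}
With probability tending to one, for all $\nu$ with $\|\nu\|\le2R$, and all measurable $t_1,\dots,t_d$ on $[0,1]$ with $\max_s\|t_s\|_\infty\le\Lambda$ and $\sum_s\Var t_s\le\Lambda$,
\[
\tfrac12\|(G\nu)^\circ\|_n^2\ge\sum_s\big\{\Cov(G\nu_s,t_s)-\tfrac12\Var t_s\big\}-h^{6/5}.
\]
\end{Lem}
\begin{proof}
The Huber function $\mathcal H(x)=\max_{|t|\le h^{1/4}}(tx-t^2/2)$ is $h^{1/4}$-Lipschitz and lies between $0$ and $x^2/2$.
Regard $u=(G\nu)^\circ$ as a function on $[0,1]^d$.
By \eqref{eq:approx} and \eqref{eq:leg}, it is within $Cn^{-4}$ of $Cp^2$ times the symmetric convex hull of $1$ and the functions $N\mathcal P_{J,l}(x_s)$.
This hull is nonrandom, and Bernstein's inequality bounds its Rademacher complexity by $C\sqrt L\,h$.
Symmetrization and contraction give
\[
\sup_u\Big|\ip{\mathcal H(u)}1-\int\mathcal H(u)\Big|=O_P(h^{1/4}\Lambda)=o_P(h^{6/5}).
\]

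Put $t(x)=\sum_s\{t_s(x_s)-\int t_s\}$.
Under the uniform distribution its summands are independent.
By Bernstein's inequality, the set $\{|t|>h^{1/4}\}$ has measure at most $2\exp(-ch^{1/2}/\Lambda)$.
Since $|ut|\le Cd/h$, it follows that $\int\mathcal H(u)\ge\int(ut-t^2/2)-1/n$.
By independence, the last integral is the sum in the lemma.
\end{proof}

Put $\wt\zeta=\sum_s\wt w_s\varphi_s^\circ$ and $Q=\sum_s\Sigma_s\wt w_s^2$, where only regular variables contribute.

\begin{Lem}\label{lem:lln}
For every $x\ge0$,
\[
\sum_s\wt w_s=\beta^*+O_P(h^{1/3}),\qquad\frac w{\beta^*}\#\{s:\wt w_s>xw\}\stackrel P\to e^{-x}.
\]
Moreover, $Q=O_P(\delta)$ and $\|\wt\zeta\|_n^2=Q+o_P(\delta)$.
\end{Lem}
\begin{proof}
We work conditionally on the design.
By \eqref{eq:gram}, linear combinations of the scores of two different variables have correlation at most $\varrho=L^2h$ in absolute value.
Let $F$ and $F'$ be square integrable functions of the scores of these two variables, with Wiener chaos components $F_k$ and $F_k'$.
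Then $|\E_XF_kF_k'|\le\varrho^k\|F_k\|_2\|F_k'\|_2$.
Nelson's hypercontractive inequality gives $\sum_kL^{-k}\|F_k\|_2^2\le\|F\|_{1+1/L}^2$.
For both facts see Janson (1997, Chapters 4 and 5).
Summing over $k\ge1$, we obtain
\begin{equation}\label{eq:hyper}
|\E_XFF'-\E_XF\,\E_XF'|\le L^3h\,\|F\|_{1+1/L}\|F'\|_{1+1/L}.
\end{equation}
If $|F|\le K$ and $F$ vanishes outside an event of probability at most $P$, where $P\ge e^{-CL}$, then $\|F\|_{1+1/L}\le CKP$.

Let $F_s$ be one of $\wt w_s/w$, $1\{\wt w_s>xw\}$ and $h\Sigma_s\wt w_s^2/w^2$.
Each is at most $C\ell^21\{H_s\ge1\}$.
By \eqref{eq:range} and \eqref{eq:hyper}, the conditional variance of $w\sum_sF_s$ is at most
\[
Cw^2\ell^4\{Lh^{-2}+L^3h(Lh^{-2})^2\}\le CL^5h .
\]
Chebyshev's inequality and Lemma \ref{lem:one} give the first two claims.
They also give $Q=\bar Q+o_P(\delta)$, where $\bar Q=\E_XQ\le C\delta$.

The signed coefficient in $\wt\zeta$ of each grid kernel is an odd function of the scores of its variable, so it has mean zero.
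The $(1+1/L)$-norms of all these coefficients add up to at most $C\ell w\,dP_1\le L$.
Thus \eqref{eq:coh} and \eqref{eq:hyper} give
\[
|\E_X\|\wt\zeta\|_n^2-\bar Q|\le CL^{10}h^{3/2}=o(\delta).
\]
Lemma \ref{lem:test} with $t_s=\wt w_s\varphi_s$ gives $\|\wt\zeta\|_n^2\ge\bar Q-o_P(\delta)$.
The variable $(\bar Q-\|\wt\zeta\|_n^2)_+$ is at most $C\delta$, so its expectation is $o(\delta)$.
The last display then shows that $\|\wt\zeta\|_n^2-\bar Q=o_P(\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}
Choose $k_n$ with $k_n/I\to0$ and $k_n/(n^{2/3}\sqrt L)\to\infty$.
We use the notation of the proof of Lemma \ref{lem:near}, with $\theta=\wh\theta$ and $\xi=\xi_k$.
All estimates below are uniform in $k\ge k_n$.
Define
\[
\mathcal J(u)=\tfrac12\|u^\circ\|_n^2-\ip{\eps^\circ}u,\qquad W_s'=W_{k,s}+v_s(\wh\theta).
\]
We bound $\mathcal J(\xi-G\alpha)$ from both sides.

\emph{Upper bound.}
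By (B2), $\sum_s|v_s(\wh\theta)-v_s(\theta^*)|=O_P(n^{-a'})$.
Lemma \ref{lem:alg} gives $\eta=o(\delta)$, so $\mathcal E=o_P(\delta)$ in \eqref{eq:E}.
With \eqref{eq:low}, this yields
\begin{equation}\label{eq:budget}
\beta=\beta^*+O_P(n^{-c}),\qquad\sum_{s\notin T}W_s'\le\beta^*+O_P(n^{-c}).
\end{equation}
By \eqref{eq:basic} and \eqref{eq:E},
\[
\mathcal J(\xi-G\alpha)=\mathcal J(\zeta)+\tfrac12\|\Delta\|_n^2-\ip\rho\Delta\le\mathcal J(\zeta)+o_P(\delta).
\]
The vector $\zeta$ minimizes $\mathcal J$ over $\mathcal K_\beta$.
After multiplication by a factor $1-O_P(n^{-c})$, the vector $\wt\zeta$ lies in this set.
Since $\ip{\eps^\circ}{\wt\zeta}=y\sum_s\wt w_s+Q$, Lemma \ref{lem:lln} gives
\begin{equation}\label{eq:upper}
\mathcal J(\xi-G\alpha)\le-y\beta^*-\tfrac12Q+o_P(\delta).
\end{equation}

\emph{Lower bound.}
Put $S_s(z)=\ip{\eps^\circ}{\phi_{s,z}}$.
By \eqref{eq:env}, \eqref{eq:sums} and a normal tail bound on a grid of spacing $n^{-3}$, we have $\sup_{s,z}|S_s''(z)|\le C\sqrt L/h$ with high probability.
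Linear interpolation between the centers of the atoms therefore approximates $S_s$ within $C\delta/\ell^2=o(\delta)$.

For each $s\notin T$ we choose a function $t_s$ and bound
\[
M_s=\sup_z|S_s(z)-\Cov(\phi_{s,z},t_s)| .
\]
There are three cases, and the terms $o(\delta)$ are uniform in $s$.
\begin{enumerate}[label=(\roman*)]
\item If $H_s=0$, take $t_s=0$. Then $M_s\le y+o(\delta)$.
\item If $s$ is regular, take $t_s=a_s\varphi_s$ with $a_s=\min(W_s',\wt w_s)$, so that $\|t_s\|_\infty\le C\ell\delta$.
For a neighbor $\varphi$ of $\varphi_s$, (F2) and \eqref{eq:gram} give $\Cov(\varphi,t_s)=a_s\Sigma_s+o(\delta)$, while its score is at most $y+\wt w_s\Sigma_s$.
Every other atom has score at most $y-C_1\ell\delta$ and satisfies $|\Cov(\varphi,t_s)|\le C\ell\delta$, where $C$ does not depend on $C_1$.
Between adjacent centers, $\Cov(\phi_{s,z},t_s)$ changes by $O(\delta^2/h)=o(\delta)$.
For $C_1$ large enough, we conclude that
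\[
M_s\le y+(\wt w_s-a_s)\Sigma_s+o(\delta).
\]
\item Let $s$ be irregular.
By Lemma \ref{lem:noise}(a) with $\beta=0$ and the Hahn--Banach theorem, there is a function $\mathfrak e_s$ with $\|\mathfrak e_s\|_\infty\le\Lambda$ and $\int\mathfrak e_sg=\ip{\eps^\circ}{g(X_s)}$ for all $g\in V$.
In particular, $\int\mathfrak e_s=0$.
Take $t_s=\chi_s\mathfrak e_s$ with the following cutoff.
If $H_s>h^{-1/2}$, let $\chi_s\equiv1$.
Otherwise let $\chi_s$ equal one within $h$ of the centers of the atoms above $y$, and decrease to zero with slope $1/(L^4h)$ in the distance from that set.

In both cases $\int t_s=o(\delta)$, and \eqref{eq:env} gives
\[
\int t_s\phi_{s,z}=\chi_s(z)S_s(z)+O(\Lambda/L^4).
\]
Since $\Lambda/L^4=o(\delta)$, and $|S_s(z)|\le y+o(\delta)$ wherever $\chi_s(z)<1$, we get $M_s\le y+o(\delta)$.
Moreover, \eqref{eq:H} gives $\Var t_s\le C\Lambda^2L^4hH_s^2\le L^{11}h^3U_s$.
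By Lemma \ref{lem:one} and \eqref{eq:range}, these variances add up to $O_P(L^{12}e^{-c\ell}h)=o_P(\delta)$.
\end{enumerate}

For $s\in T$ take $t_s=0$.
For these variables, \eqref{eq:es} and Lemma \ref{lem:noise}(a) with $\beta=0$ give $|\ip{\eps^\circ}{e_s}|\le C\Lambda D=o_P(\delta)$.
For $s\notin T$, the measure $\nu_s-\alpha_s$ has mass at most $W_s'$, so
\[
\ip{\eps^\circ}{e_s}-\Cov(e_s,t_s)\le W_s'M_s .
\]
Since $\sum_s\Var t_s=O_P(\delta)$, Lemma \ref{lem:test} applies to $\nu-\alpha$.
For regular $s$ we use $\Var t_s=\{1+O(L^2h)\}a_s^2\Sigma_s$ and the identity
\[
(\wt w_s-a_s)W_s'+\tfrac12a_s^2=\tfrac12\wt w_s^2-\tfrac12(\wt w_s-W_s')_+^2 .
\]
Adding the contributions of all variables, we obtain
\begin{equation}\label{eq:lowerJ}
\mathcal J(\xi-G\alpha)\ge-y\sum_{s\notin T}W_s'-\tfrac12Q+\frac ch\sum_{s\notin T}(\wt w_s-W_s')_+^2-o_P(\delta).
\end{equation}

\emph{Conclusion.}
Combining \eqref{eq:budget}, \eqref{eq:upper} and \eqref{eq:lowerJ} gives $\sum_{s\notin T}(\wt w_s-W_s')_+^2=o_P(h\delta)=o_P(w)$.
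By Lemma \ref{lem:lln}, only $O_P(1/w)$ terms are nonzero.
The Cauchy--Schwarz inequality therefore gives $\sum_{s\notin T}(\wt w_s-W_s')_+=o_P(1)$.
Also, $\sum_{s\notin T}(W_s'-\wt w_s)\le o_P(1)$ by \eqref{eq:budget} and Lemma \ref{lem:lln}.
Since $\sum_{s\notin T}v_s(\wh\theta)=o_P(1)$, it follows that
\[
\sup_{k\ge k_n}\sum_{s\notin T}|W_{k,s}-\wt w_s|=o_P(1).
\]
In the average \eqref{eq:count}, the iterations before $k_n$ have total weight $o(1)$.
Hence
\[
\sum_{s\notin T}\Big|\frac{R\,\C_s(I)}I-\wt w_s\Big|=o_P(1).
\]
For every fixed $\epsilon>0$, only $o_P(1/w)$ of these differences exceed $\epsilon w$.
Apply Lemma \ref{lem:lln} at $x-\epsilon$ and $x+\epsilon$, and let $\epsilon\downarrow0$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. \emph{Annals of Statistics}, 36.
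\item Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In \emph{Modern Problems of Stochastic Analysis and Statistics}. Springer.
\item Bleich, J., Kapelner, A., George, E. I., and Jensen, S. T. (2014). Variable selection for BART: an application to gene regulation. \emph{Annals of Applied Statistics}, 8.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item B\"uhlmann, P. and Hothorn, T. (2007). Boosting algorithms: regularization, prediction and model fitting. \emph{Statistical Science}, 22.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39.
\item Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 177.
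\item Huang, J., Horowitz, J. L., and Wei, F. (2010). Variable selection in nonparametric additive models. \emph{Annals of Statistics}, 38.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics}, 20.
\item Klemel\"a, J. (2007). Density estimation with stagewise optimization of the empirical risk. \emph{Machine Learning}, 67.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.
\item Matsuno, D. and Naito, K. (2026). Semiparametric regression with stagewise empirical risk minimization. arXiv:2611.20642.
\item Moscoso, M., Novikov, A., Papanicolaou, G., and Tsogka, C. (2020). The Noise Collector for sparse recovery in high dimensions. \emph{Proceedings of the National Academy of Sciences}, 117.
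\item Naito, K. and Eguchi, S. (2013). Density estimation with minimization of $U$-divergence. \emph{Machine Learning}, 90.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Transactions of the American Mathematical Society}, 145.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.
\item Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.
\item Wang, G., Donhauser, K., and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{Proceedings of AISTATS}. arXiv:2111.05987.
\item Werner, T. and Ruckdeschel, P. (2019). The column measure and Gradient-Free Gradient Boosting. arXiv:1909.10960.
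\item Yoshida, T. and Naito, K. (2019). Regression with stagewise minimization on risk function. \emph{Computational Statistics and Data Analysis}, 134.
\end{list}

\end{document}
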